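\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}_\theta}

\title{Optimal Transfer of Reward Samples Across Adjacently Similar Multi-Armed Bandit Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sequence of $K$-armed bandit tasks with rewards in $[0,1]$, in which the mean of arm $k$ moves by at most a known $\epsilon_k$ from one task to the next. The regret bound of Rahul and Katewa for this problem has the same order as learning each task from scratch. We give an algorithm that pays only for a well-separated subset of the tasks, and a matching lower bound. We then determine the smallest coefficient of the logarithmic regret on a given instance and show that no single policy attains it on all instances. If the reward variances are at least $\theta$, the best worst-case ratio to this coefficient has order $\theta^{-3/4}$, whereas every consistent policy that is optimal for the first task alone loses a factor of order $\theta^{-1}$. Our second algorithm attains the optimal ratio by collecting samples for future tasks. It is also minimax optimal, up to a universal constant, for every choice of $\epsilon_1,\dots,\epsilon_K$.
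\end{abstract}

\section{INTRODUCTION}

An agent that solves related bandit tasks in succession should not have to rediscover in each task which arms are poor. A recommender whose audience changes slightly from day to day is a typical example. Rahul and Katewa \cite{RK} model this by \emph{adjacent similarity}: each arm has a known limit on the change of its mean between consecutive tasks. Their algorithm Tr-UCB adds samples from the preceding task to UCB \cite{ACF}. Their main theorem saves a bounded number of pulls per pair of tasks, which leaves the order of the regret unchanged. They leave transfer from several tasks and lower bounds as open directions.

In this paper, we determine how much transfer can save in this model. The agent chooses which samples later tasks will inherit, and it pays for them before knowing whether they will be needed. As a result, using past samples optimally in each task is not the best way to control the total regret.

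\textbf{Related Work.}
The closest results concern one target task with biased prior data. Cheung and Lyu \cite{CL} obtain order-optimal bounds with a minimum of two confidence bounds. Prevost et al.\ obtain the exact coefficient with KL-UCB-Transfer, for Gaussian rewards \cite{P25} and for bounded rewards with adaptively collected data \cite{P26}. The latter paper also extends its upper bound to several sources. In these works the prior samples are given, and only the regret on the target is counted. We count the regret of the whole sequence, and show that applying KL-UCB-Transfer task by task is then suboptimal. Both \cite{CL} and \cite{P26} show that a known bias bound is needed for such gains, so we take $\epsilon_k$ to be known.

For non-stationary bandits with a common drift limit or variation budget, minimax rates are known up to logarithmic factors \cite{BGZ,KG,Suk}. Gap-dependent upper bounds appear in \cite{KG} for two arms and in \cite{Suk} for environments with a safe arm. Levy et al.\ \cite{LTR} treat classes of arms with separate budgets of abrupt changes. Our minimax result allows a separate drift limit for each arm and has no logarithmic gap.

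We borrow several tools. Minimizing a confidence bound over windows is the idea of RAW-UCB \cite{SMLV}, whose gap-dependent bound for restless rotting arms pays for every stationary piece. Adding the evidence of different tasks at shifted means comes from \cite{P25,P26}, and we measure evidence by mixture martingales as in \cite{OJ}. Our minimax upper bound follows the analysis of MOSS \cite{AB}, with a polynomial bonus similar to that of \cite{SZZ}. A MOSS index and a divergence index are combined in \cite{GHMS}. Our linear program is of Graves--Lai type \cite{GL}. A different failure of optimism is known for linear bandits \cite{LS17}.

\textbf{Main Contributions.}
\begin{enumerate}
\item We propose W-UCB, whose finite-time bound replaces the sum of inverse gaps over all tasks by a sum over separated tasks. This improves the order of \cite[Theorem 1]{RK} by a factor that can be proportional to the number of tasks. We prove a matching lower bound (Theorems \ref{t1} and \ref{t2}).
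\item We find the smallest coefficient of the logarithmic regret on each regular instance, and the order $\theta^{-3/4}$ of the best ratio to it that one policy can guarantee. The algorithm A-UCB attains this ratio (Theorems \ref{t3} and \ref{t4}).
\item We find the minimax regret for tasks of equal length up to a universal constant, and show that A-UCB attains it too (Theorem \ref{t5}).
\end{enumerate}

\textbf{Notations:} We write $[l]=\{1,\dots,l\}$, $x_+=\max\{x,0\}$ and $1/0=\infty$. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence.

\section{Preliminaries and Problem Statement}

There are $J$ tasks and $K\ge2$ arms. Task $j$ lasts $n_j\ge K$ steps, $T=\sum_jn_j$, and the agent is told when a task begins. Pulling arm $k$ in task $j$ returns an independent reward from an unknown distribution $\nu_k^j$ on $[0,1]$ with mean $\mu_k^j$. Let $\mu_*^j=\max_k\mu_k^j$, $\Delta_k^j=\mu_*^j-\mu_k^j$ and $S_k=\{j:\Delta_k^j>0\}$. An \emph{instance} is a family $\nu=(\nu_k^j)$ that satisfies the assumption of \cite{RK}.

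\begin{assumption}\label{a1}
For known $\epsilon_k\in[0,1)$, we have $|\mu_k^{j+1}-\mu_k^j|\le\epsilon_k$ for all $k\in[K]$ and $j\in[J-1]$.
\end{assumption}

If $N_k^j$ is the number of pulls of arm $k$ in task $j$, the pseudo-regret is
\[
R_J=\sum_{j=1}^J\sum_{k=1}^K\Delta_k^j\,\E[N_k^j].
\]

To each arm and task we attach an interval of length $\Delta_k^j$,
\[
\I_k^j=[v_k^j,u_k^j],\qquad v_k^j=\mu_k^j-j\epsilon_k,\qquad u_k^j=\mu_*^j-j\epsilon_k .
\]
By Assumption \ref{a1}, $v_k^j$ is nonincreasing in $j$. A set $P\subseteq S_k$ is \emph{separated} if its intervals have disjoint interiors. Equivalently, $\mu_k^i+(j-i)\epsilon_k\ge\mu_*^j$ for all $i<j$ in $P$, so that even the exact value of $\mu_k^i$ does not rule out arm $k$ in task $j$. For $A\subseteq S_k$ define
\[
\Gamma_k(A)=\max_{P\subseteq A\text{ separated}}\ \sum_{j\in P}\frac1{\Delta_k^j},\qquad \Gamma_k=\Gamma_k(S_k).
\]

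For a distribution $F$ on $[0,1]$ and $q<1$, let $\Kinf(F,q)$ be the infimum of $\KL(F,F')$ over distributions $F'$ on $[0,1]$ with mean at least $q$. It is finite, convex, continuous and nondecreasing in $q$, and it vanishes when $q$ is at most the mean of $F$. Honda and Takemura \cite{HT} show that
\begin{equation}\label{dual}
\Kinf(F,q)=\max_{0\le\lambda\le1}\E_{X\sim F}\log\Big(1-\lambda+\lambda\frac{1-X}{1-q}\Big).
\end{equation}
We put $\phi_k^i(y)=\Kinf(\nu_k^i,\mu_k^i+y)$.

An instance is \emph{$\eta$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] In each task, $\mu_*^j<1$, the optimal arm is unique, and all other gaps are at least $\eta$.
\item[(R2)] If arm $k$ is optimal in task $i$ and suboptimal in task $j>i$, then $\mu_*^j+\eta\le\mu_k^i+(j-i)\epsilon_k$.
\end{itemize}
It is \emph{regular} if this holds for some $\eta>0$. Condition (R2) is vacuous if the optimal arm never changes. If all $\epsilon_k$ are equal it follows from (R1), because the arm that is optimal in task $j$ had mean at most $\mu_k^i-\eta$ in task $i$. Finally, $\V$ is the class of regular instances whose means are all at most $3/4$ and whose variances are all at least $\theta$.

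\section{Algorithms and Regret Analysis}

We first recall the existing bound. We then give an algorithm with the optimal order of regret, and a second one with the optimal ratio to the best possible coefficient.

\subsection{Transfer from the preceding task (Tr-UCB)}

For even $J$, Theorem 1 of \cite{RK} groups the tasks into consecutive pairs $l$ and bounds the regret by
\begin{equation}\label{old}
\sum_k\Big(\max_j\Delta_k^j\Big)\Big(\sum_l\min\{U_k^l,V_k^l\}+cJ\Big),
\end{equation}
with a constant $c>0$. Here $U_k^l$ sums $2\alpha\log(n_j)/(\Delta_k^j)^2$ over the tasks of the pair that lie in $S_k$, with $\alpha>2$. The quantity $V_k^l$ sums $2\alpha'\log(B_k+n_j)/(\Delta_k^j)^2$ in the same way, with $\alpha'>8$ and $B_k=\alpha'/(4\epsilon_k^2)-1$, and then subtracts the minimum of $B_k$ and the larger term. For fixed $\epsilon_k>0$ and growing task lengths, \eqref{old} is therefore at least
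\[
(4-o(1))\sum_k\sum_{j\in S_k}\frac{\log n_j}{\Delta_k^j},
\]
which is the order of UCB without transfer.

\subsection{Window-UCB (W-UCB)}

Fix $b\ge1$ and consider step $t$ of task $j$. For $s\le j$, let $\tau_s=n_s+\dots+n_{j-1}+t$, and let $N_{k,s}$ count the pulls of arm $k$ since the start of task $s$. Add $(j-i)\epsilon_k$ to each of these rewards that came from task $i$, and let $\hat\mu_{k,s}$ be the average of the results. The index is
\begin{equation}\label{wucb}
U_k=\min_{s\le j}\bigg\{\hat\mu_{k,s}+\sqrt{\frac{2\log(\tau_s+b)}{N_{k,s}}}\bigg\},
\end{equation}
where a term with $N_{k,s}=0$ is infinite.

\begin{algorithm}
\caption{W-UCB}
\begin{algorithmic}[1]
\Require $\epsilon_1,\dots,\epsilon_K$ and $b\ge1$
\For{each step of each task}
\State compute $U_k$ from \eqref{wucb} for all $k$, and pull an arm with the largest $U_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $L(x)=1+8\log(x+b)$. Let $T_k\le T$ be the largest total length of at most $\lceil1/\epsilon_k\rceil$ consecutive tasks.

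\begin{theorem}\label{t1}
On every instance, W-UCB satisfies
\[
R_J\le\sum_{k=1}^K\min\bigg\{32L(T_k)\,\Gamma_k,\ \sum_{j\in S_k}\frac{L(n_j)}{\Delta_k^j}\bigg\}+\frac2b\sum_{k=1}^K\sum_{j=1}^J\Delta_k^j .
\]
Moreover, its regret in task $j$ is at most $3K+\sqrt{8Kn_j\log(n_j+b)}$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{remark}
With $b=1$, the second entry of the minimum is the no-transfer bound up to a constant factor. With $b=J$, the last term is at most $2K$.
\end{remark}

\textbf{Benefit of Transfer.}
Let $\Delta_k^{\min}=\min_{j\in S_k}\Delta_k^j$. If $i<j$ lie in a separated set, then $\Delta_k^j\le v_k^i-v_k^j\le2(j-i)\epsilon_k$. Hence
\[
\Gamma_k\le\frac1{\Delta_k^{\min}}\Big(1+(J-1)\min\Big\{1,\frac{2\epsilon_k}{\Delta_k^{\min}}\Big\}\Big).
\]
On $J$ identical tasks of length $n$, an arm with gap $\Delta$ contributes at least $4J\log(n)/\Delta$ to \eqref{old}, however small $\epsilon_k$ is. It contributes $O\big((1+J\epsilon_k/\Delta)\log(T)/\Delta\big)$ to Theorem \ref{t1} with $b=J$. For $J=T^\beta$ and $\epsilon_k=O(1/J)$, the rate $T^\beta\log T$ of \cite{RK} becomes $\log T$.

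The quantity $\Gamma_k$ is unavoidable for policies that do not sacrifice any task.

\begin{theorem}\label{t2}
Suppose that a policy has regret at most $\bar R$ in every task of every instance. Let $n=\min_jn_j$ and $\eta\le1/8$. On every $\eta$-regular instance in $\V$,
\[
R_J\ge\frac{\theta}{216}\log\Big(\frac{n\eta}{8\bar R}\Big)\sum_{k=1}^K\Gamma_k .
\]
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
Let $n_j=n$ be large, $K\le n^{1/4}$, and $J\le T^\beta$ with $\beta<1$. W-UCB with $b=J$ meets the hypothesis with $\bar R=n^{3/4}$. On every $n^{-1/8}$-regular instance in $\V$, the bounds of Theorems \ref{t1} and \ref{t2} both have order $\log(T)\sum_k\Gamma_k$, with constants that depend only on $\beta$ and $\theta$.
\end{remark}

\subsection{The best possible coefficient}

Now fix $K$, $J$ and the $\epsilon_k$, and let $n_j=n\to\infty$. A policy, which may depend on $n$, is \emph{consistent} if $R_J=o(n^c)$ for every $c>0$ on every instance. Let $C(\nu)=\sum_kC_k$, where
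\begin{equation}\label{lp}
C_k=\min\bigg\{\sum_{j\in S_k}\Delta_k^jx_j:\ x\ge0,\ \sum_{i\in S_k,\,i\le j}x_i\,\phi_k^i(u_k^j-v_k^i)\ge1\text{ for all }j\in S_k\bigg\}.
\end{equation}

\begin{theorem}\label{t3}
Let $\nu$ be regular. Every consistent policy has $\liminf_nR_J/\log n\ge C(\nu)$ on $\nu$. Some consistent policy, chosen according to $\nu$, has $R_J/\log n\to C(\nu)$ on $\nu$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

The optimal $x_i$ in \eqref{lp} can depend on tasks after $i$, which the agent has not seen. We therefore measure a consistent policy by its ratio
\[
\rho_\theta=\sup_{\nu\in\V}\ \limsup_{n\to\infty}\frac{R_J}{C(\nu)\log n}.
\]

\subsection{Anticipating-UCB (A-UCB)}

A-UCB takes the minimum of two indices. The first controls the worst case. Let $\delta$ be the unique positive solution of
\begin{equation}\label{delta}
T\delta^2=\sum_{k=1}^KM_k,\qquad M_k=1+(J-1)\min\{1,\epsilon_k/\delta\}.
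\end{equation}
Then $K\le T\delta^2\le KJ$, so $\delta\le1$. For arm $k$, split the tasks into consecutive blocks of $w_k=\min\{J,1+\lfloor\delta/\epsilon_k\rfloor\}$ tasks, the last block possibly shorter. If the arm has $N$ rewards in its current block, with average $\bar r$, set
\begin{equation}\label{u1}
U_{1k}=\bar r+h(N),\qquad h(N)=\delta^{-1/2}N^{-3/4},
\end{equation}
and set $U_{1k}=\infty$ if $N=0$.

The second index pools all tasks. In task $j$, define
\begin{align}
\Lambda_k^i(q)&=\log\bigg(\frac12+\frac12\int_0^1\prod_r\Big(1-\lambda+\lambda\frac{1-r}{1-q}\Big)d\lambda\bigg),\label{lam}\\
Q_k&=\sup\Big\{q<1:\ \sum_{i=1}^j\Lambda_k^i\big(q-(j-i)\epsilon_k\big)<\log T\Big\},\label{q}
\end{align}
where $r$ runs over the rewards observed so far from arm $k$ in task $i$. The function $\Lambda_k^i$ is nondecreasing, at least $-\log2$, and nonpositive for $q\le0$.

The number $Q_k$ is an upper confidence bound for $\mu_k^j$. We widen it when the current rewards have small variance, because samples are then very informative and can replace costly ones later. Fix $\theta\in(0,1]$. Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the empirical mean and variance of arm $k$ in the current task, and let $\hat s=\max\{\hat\sigma_k^2,\theta\}$. Set
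\begin{equation}\label{u2}
U_{2k}=\hat\mu_k+g_{\hat s}\big((Q_k-\hat\mu_k)_+\big),\qquad g_s(y)=\max\Big\{y,\ \frac{\theta^{3/4}y}{s+y}\Big\},
\end{equation}
except that $U_{2k}=\infty$ while the arm has fewer than $\sqrt{\log T}$ pulls in the current task. Note that $U_{2k}\ge Q_k$.

\begin{algorithm}
\caption{A-UCB}
\begin{algorithmic}[1]
\Require $T$, $J$, $\epsilon_1,\dots,\epsilon_K$ and $\theta\in(0,1]$
\State solve \eqref{delta} and form the blocks of each arm
\For{each step of each task}
\State compute $U_{1k}$ and $U_{2k}$ from \eqref{u1} and \eqref{u2} for all $k$
\State pull an arm with the largest $\min\{U_{1k},U_{2k}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t4}
(i) For all $K$, $J$ and $\epsilon_1,\dots,\epsilon_K$, A-UCB with parameter $\theta$ is consistent and has $\rho_\theta\le10^5\,\theta^{-3/4}$. On every regular instance, whether in $\V$ or not, it satisfies
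\[
\lim_{n\to\infty}\frac{R_J}{\log n}\le(16+6144\,\theta^{1/4})\sum_k\Gamma_k .
\]
(ii) Let $K=2$, $\theta\le1/8$, $J\ge4\theta^{-1/4}$ and $0<\epsilon_1=\epsilon_2\le\theta/J$. Then every consistent policy has $\rho_\theta\ge\theta^{-3/4}/1152$.

(iii) In the setting of (ii), suppose that a consistent policy is optimal for the first task, that is, $\limsup_n\E[N_k^1]/\log n\le1/\phi_k^1(\Delta_k^1)$ on $\V$ whenever $\Delta_k^1>0$. Then $\rho_\theta\ge\theta^{-1}/576$.
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\begin{remark}
Without prior data, KL-UCB-Transfer \cite{P26} is KL-UCB, which is optimal for the first task. By (iii), any consistent policy that starts in this way has a ratio larger than that of A-UCB by a factor of order at least $\theta^{-1/4}$, however it uses the samples afterwards.
\end{remark}

The extra exploration does not affect the worst-case rate.

\begin{theorem}\label{t5}
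For all task lengths and every $\theta$, A-UCB satisfies $R_J\le21\,T\delta$ on every instance. If the task lengths are equal, every policy has $R_J\ge T\delta/1800$ on some Bernoulli instance.
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

By \eqref{delta},
\[
T\delta\le\min\Big\{\sqrt{KJT},\ \sqrt{2KT}+\Big(2J\sum_k\epsilon_k\Big)^{1/3}T^{2/3}\Big\}.
\]
The first entry is the rate without transfer. The second has $\sum_k\epsilon_k$ where the rates for a common drift limit \cite{BGZ,Suk} have $K\max_k\epsilon_k$.

\section{Numerical Example}

We evaluate the bounds directly and report no simulations. Take two arms and $J=1000$ identical tasks of length $10^4$, with $\Delta_2^j=0.2$. Then $\sum_j1/\Delta_2^j=5000$, while $\Gamma_2=5\big\lceil J/\lceil0.2/\epsilon_2\rceil\big\rceil$ has the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\epsilon_2$&$0.2$&$0.05$&$0.01$&$10^{-3}$&$10^{-4}$\\\hline
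$\Gamma_2$&$5000$&$1250$&$250$&$25$&$5$
\end{tabular}
\end{center}
For $\epsilon_2=10^{-4}$ and $b=J$, Theorem \ref{t1} gives $R_J\le2.1\times10^4$, whereas \eqref{old} exceeds $1.8\times10^5$. Our constants are not optimized, so the numerical advantage appears only when $\epsilon_2$ is well below the gap.

\section{CONCLUSIONS}

We showed that the regret under adjacent similarity is governed by the separated tasks. We also found the best coefficient on each regular instance, the order $\theta^{-3/4}$ of the price of not knowing the future tasks, and the minimax rate. The upper bounds in Theorems \ref{t1} and \ref{t5} hold on all instances. The instance-dependent lower bounds need (R2), which can fail when a quickly changing arm overtakes a slow one. Theorems \ref{t3} and \ref{t4} are asymptotic with $J$ fixed, although the constants in Theorem \ref{t4} do not depend on $J$. A finite-time version of Theorem \ref{t4} remains open.

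\section*{APPENDIX}

When an arm $k$ is fixed, we write $S,\Gamma,\epsilon,\mu_j,\Delta_j,u_j,v_j,\I_j,\phi_j,N_j$ for its quantities, and $\sigma_j^2$ for its variance in task $j$. Sums of terms that contain $\phi_i$ run over $i\in S$. We use the following standard facts; see, for example, \cite{LS20}.

\emph{Concentration.} List the rewards of an arm from the start of a given task onwards, or within a given block. Subtract their means, and pad the list with zeros. The partial sums $\Sigma_N$ form a martingale whose increments lie conditionally in intervals of length one. The Azuma--Hoeffding inequality gives, for either sign,
\begin{equation}\label{az}
\Pr\Big\{\max_{N\le m}\pm\Sigma_N\ge x\Big\}\le e^{-2x^2/m}.
\end{equation}
By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

\emph{Divergences.} The divergence between the laws of the history under $\nu$ and $\tilde\nu$, up to the end of task $j$, is $\sum_k\sum_{i\le j}\E_\nu[N_k^i]\KL(\nu_k^i,\tilde\nu_k^i)$. The divergence from Bernoulli$(p)$ to Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$. For an event $E$ and a bounded function $f$, the Bretagnolle--Huber and Donsker--Varadhan inequalities state that
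\[
\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12e^{-\KL(\mathbb P_0,\mathbb P_1)},\qquad
\KL(\mathbb P_0,\mathbb P_1)\ge\E_0f-\log\E_1e^f .
\]

\subsection*{A. Auxiliary lemmas}

\begin{lemma}\label{pack}
(a) Give the tasks $j\in A\subseteq S$ weights $x_j\ge0$. Suppose that for every interval of length $y>0$, the tasks whose $\I_j$ contains it have total weight at most $H/y^2$. Then $\sum_{j\in A}\Delta_jx_j\le32H\,\Gamma(A)$.

(b) If $P$ attains $\Gamma$ and $j\in P$, then $u_j-v_i\le\min\{\Delta_i,\Delta_j\}$ for all $i\in S$ with $i\le j$.
\end{lemma}
\begin{proof}
(a) Choose a task $p\in A$ with the shortest interval. Remove the group of all tasks whose intervals meet the interior of $\I_p$, and repeat. The chosen tasks are separated.

Let $c$ be the midpoint of $\I_p$ and let $z\ge\Delta_p$. An interval in the group of $p$ with length at least $z$ meets $[c-z/2,c+z/2]$. It therefore contains one of the four intervals of length $z/2$ that tile $[c-z,c+z]$. So the members with $\Delta_j\ge z$ have weight at most $16H/z^2$. All members have $\Delta_j\ge\Delta_p$, so the group contributes at most
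\[
\int_0^\infty\frac{16H}{\max\{z,\Delta_p\}^2}\,dz=\frac{32H}{\Delta_p}.
\]
Summing over the chosen tasks proves (a).

(b) Since $v_i\ge v_j$, we have $u_j-v_i\le\Delta_j$. If $u_i<u_j$, then $\I_i$ is a proper subinterval of $\I_j$, and replacing $j$ by $i$ would improve $P$. Thus $u_j-v_i\le u_i-v_i=\Delta_i$.
\end{proof}

\begin{lemma}\label{var}
Let $F$ have mean $\mu$ and variance $\sigma^2$. Let $y>0$, $q=\mu+y<1$ and $\psi=y^2/(\sigma^2+y)$. Then
\[
\max\{2y^2,\psi/4\}\le\Kinf(F,q)\le\frac{3\psi}{1-q}.
\]
\end{lemma}
\begin{proof}
The bound $2y^2$ is Pinsker's inequality. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Put $t=y/(2(\sigma^2+y))\le1/2$ and take $\lambda=t(1-q)$ in \eqref{dual}. This gives
\[
\Kinf(F,q)\ge\E\log(1+t(q-X))\ge ty-t^2(\sigma^2+y^2)\ge\psi/4 .
\]
If $y\le\sigma^2/2$, the law with density $1+y(x-\mu)/\sigma^2$ with respect to $F$ has mean $q$, and its divergence is at most $y^2/\sigma^2\le3\psi/2$. Otherwise $y\le3\psi$. In that case, mixing $F$ with a point mass at $1$ reaches mean $q$ with divergence at most $\log\frac{1-\mu}{1-q}\le\frac y{1-q}$.
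\end{proof}

\begin{lemma}\label{com}
Let $\nu$ be $\eta$-regular, $j\in S$, $0<\zeta\le\eta$ and $\mu_*^j+\zeta<1$. There is an instance $\tilde\nu$, independent of the task lengths, such that every policy with regret at most $\bar R$ in task $j$ of both $\nu$ and $\tilde\nu$ satisfies
\[
(1+\zeta)\sum_{i\le j}\E_\nu[N_i]\,\phi_i(u_j+\zeta-v_i)\ge\log\frac{n_j\zeta}{8\bar R}.
\]
\end{lemma}
\begin{proof}
Change only arm $k$, giving it the means $\tilde\mu_i=\max\{\mu_i,\ \mu_*^j+\zeta-|j-i|\epsilon\}$ for $i\in[J]$. These satisfy Assumption \ref{a1}. Keep $\nu_k^i$ when $\tilde\mu_i=\mu_i$. Otherwise choose $\tilde\nu_k^i$ with mean $\tilde\mu_i$ and $\KL(\nu_k^i,\tilde\nu_k^i)\le(1+\zeta)\Kinf(\nu_k^i,\tilde\mu_i)$. The mean can be made exact by mixing with $\nu_k^i$, which does not increase the divergence.

By (R2), tasks $i<j$ outside $S$ are unchanged. So the left side of the claim bounds the divergence between the histories up to task $j$. Let $E=\{N_j\ge n_j/2\}$. In task $j$, arm $k$ is suboptimal by at least $\zeta$ under $\nu$, and all other arms are suboptimal by at least $\zeta$ under $\tilde\nu$. Hence $\mathbb P_\nu(E)+\mathbb P_{\tilde\nu}(E^c)\le4\bar R/(n_j\zeta)$. The Bretagnolle--Huber inequality completes the proof.
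\end{proof}

\subsection*{B. Proof of Theorem \ref{t1}}

Fix arm $k$, a task $j\in S$ and an optimal arm of that task. Call a step of task $j$ \emph{bad} if, for some window $s\le j$, the average centered reward of arm $k$ exceeds its width in \eqref{wucb}, or that of the optimal arm is below minus its width. Apply \eqref{az} with a union bound over the at most $\tau_s$ possible sample counts. Since $\tau_s\ge t+j-s$, the expected number of bad steps in task $j$ is at most
\[
2\sum_{s\le j}\sum_{t\ge1}(t+j-s+b)^{-3}\le2\sum_{r\ge1}\frac r{(r+b)^3}\le\frac2b .
\]
This gives the last term of the bound.

Let $x_j$ count the pulls of arm $k$ at the other steps of task $j$. At such a pull the optimal arm has index at least $\mu_*^j$, because each of its shifted rewards has mean at least $\mu_*^j$. Each shifted reward of arm $k$ in window $s$ has mean at most $\mu_s+(j-s)\epsilon$. Comparing the indices gives
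\begin{equation}\label{key}
N_{k,s}\,(u_j-v_s)_+^2\le8\log(\tau_s+b)\qquad\text{for all }s\le j .
\end{equation}
The choice $s=j$ gives $x_j\le1+8\log(n_j+b)/\Delta_j^2$, which proves the second entry of the minimum. It also gives $\Delta_jx_j\le1+\sqrt{8x_j\log(n_j+b)}$. Summing this over the arms with the Cauchy--Schwarz inequality, and adding the bad steps, proves the bound for a single task.

Now take an interval of length $y\in(0,1]$; longer intervals lie in no $\I_i$. Consider the tasks $i$ with $x_i>0$ whose $\I_i$ contains it. Let $s$ and $j$ be the first and last of them, and let $X$ be their total weight. Then $u_j-v_s\ge y$. This forces $(j-s)\epsilon<1$, so $\tau_s\le T_k$ throughout task $j$. At the last pull counted by $x_j$ we have $N_{k,s}\ge X-1$, so \eqref{key} gives $X\le L(T_k)/y^2$. Lemma \ref{pack}(a) yields $\sum_j\Delta_jx_j\le32L(T_k)\Gamma$ on every sample path. \qed

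\subsection*{C. Proof of Theorem \ref{t2}}

Fix an arm, let $P$ attain $\Gamma$, and let $j\in P$. Apply Lemma \ref{com} with $\zeta=\eta$. Only tasks with $v_i\in[v_j,u_j+\eta)$ contribute. For them, Lemma \ref{pack}(b) and (R1) give $u_j+\eta-v_i\le2\min\{\Delta_i,\Delta_j\}$. The raised means are at most $7/8$, so Lemma \ref{var} gives $\phi_i(u_j+\eta-v_i)\le96\Delta_i\Delta_j/\theta$. Since $1+\eta\le9/8$,
\[
\frac{\theta}{108\,\Delta_j}\log\frac{n\eta}{8\bar R}\le\sum_{i:\ v_i\in[v_j,u_j+\eta)}\Delta_i\,\E[N_i].
\]
The intervals $[v_j,u_j)$, $j\in P$, are disjoint and have length at least $\eta$. So each $i$ appears on the right for at most two $j\in P$. Summing over $j\in P$ and over the arms proves the theorem. \qed

\subsection*{D. Properties of A-UCB}

For an arm and one of its blocks, let $\Sigma_N$ be the centered sums within the block, and put $Z=\sup_{N\ge1}(|\Sigma_N|/N-h(N))_+$. The mean of the arm varies by at most $\delta$ within a block. In task $j$, after $N\ge1$ pulls in the block, we therefore have
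\begin{equation}\label{block}
\mu_k^j-\delta-Z\le U_{1k}\le\mu_k^j+\delta+\Sigma_N/N+h(N).
\end{equation}

\begin{lemma}\label{conc}
(a) For each $k$ and $j$, with probability at least $1-1/T$ we have $Q_k\ge\mu_k^j$ throughout task $j$.

(b) For $z>0$, $\Pr\{Z>z\}\le8\exp(-(z/\delta)^{2/3})$. In particular, $\E Z\le11\delta$.
\end{lemma}
\begin{proof}
(a) If $q<\mu_k^j$, then $q-(j-i)\epsilon_k\le\mu_k^i$ for $i\le j$. Each factor in \eqref{lam} at this argument is nonnegative with mean at most one. So the exponential of the sum in \eqref{q} is a mixture of nonnegative supermartingales started at $1$. It reaches $T$ with probability at most $1/T$. These events increase with $q$, and we let $q\uparrow\mu_k^j$.

(b) Applying \eqref{az} to each range $2^r\le N<2^{r+1}$ gives
\[
\Pr\{Z>z\}\le2\sum_{r\ge0}\exp\big(-2^rz^2-\delta^{-1}2^{-r/2}\big).
\]
Let $\omega=(z/\delta)^{2/3}$. We may assume $\omega\ge1$, since the claim is trivial otherwise. As $(2^rz^2)(\delta^{-1}2^{-r/2})^2=\omega^3$, for each $r$ one of the two terms in the exponent is at least $\omega$ in size. The right side is thus at most $2\sum_{i\ge0}(e^{-2^i\omega}+e^{-2^{i/2}\omega})\le8e^{-\omega}$. Integration gives $\E Z\le6\sqrt\pi\,\delta\le11\delta$.
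\end{proof}

\begin{lemma}\label{lln}
Fix $q<1$, and let $\Lambda_m$ be \eqref{lam} computed from the first $m$ terms of an i.i.d.\ sequence with law $F$. Then $\Lambda_m/m\to\Kinf(F,q)$ almost surely. For every $c<\Kinf(F,q)$, the variable $\sup_{m\ge0}(mc-\Lambda_m)$ is integrable.
\end{lemma}
\begin{proof}
Let $f_\lambda(x)=\log(1-\lambda+\lambda\frac{1-x}{1-q})$. For $t\in(0,1)$ we have $f_{t\lambda}\ge f_\lambda+\log t$. On $\lambda\in[0,t]$, the function $f_\lambda(x)$ is bounded and Lipschitz in $\lambda$, uniformly in $x$.

By \eqref{dual} there is thus a closed interval $D\subset[0,1)$ of positive length on which $\E f_\lambda>c$. Jensen's inequality bounds $\Lambda_m$ from below by $\log(|D|/2)$ plus a sum of $m$ bounded i.i.d.\ variables with mean greater than $c$. Hoeffding's inequality now gives the integrability, and hence $\liminf\Lambda_m/m\ge\Kinf(F,q)$.

Conversely, $\Lambda_m\le m\log(1/t)+\max_{\lambda\le t}\sum_{l\le m}f_\lambda(X_l)$. The strong law holds uniformly on $[0,t]$, so $\limsup\Lambda_m/m\le\Kinf(F,q)+\log(1/t)$. Let $t\uparrow1$.
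\end{proof}

For Theorem \ref{t3} we need a slightly more general algorithm. Given constants $a_k^j\ge0$, it keeps $U_{2k}=\infty$ while arm $k$ has fewer than $a_k^j\log T+\sqrt{\log T}$ pulls in task $j$. A-UCB is the case $a=0$.

Fix an arm. For $j\in S$, put $s_j=\max\{\sigma_j^2,\theta\}$. Let $y_j\in(0,\Delta_j]$ be the unique solution of $g_{s_j}(y_j)=\Delta_j$, and put $z_j=v_j+y_j$.

\begin{lemma}\label{limit}
This algorithm is consistent. On a regular instance, $\E[N_j]/\log n\to x_j$ for $j\in S$, where
\begin{equation}\label{rec}
x_j=\max\bigg\{a_j,\ \frac{1-\sum_{i<j}x_i\,\phi_i(z_j-v_i)}{\phi_j(y_j)}\bigg\}.
\end{equation}
\end{lemma}
\begin{proof}
Generate the rewards from one infinite i.i.d.\ sequence for each arm and task, the same for all $n$. Put $\ell=\log T$, so that $\ell/\log n\to1$. Let $G$ be the event that $Z\le\sqrt\delta$ for all arms and blocks, and that the conclusion of Lemma \ref{conc}(a) holds for a fixed optimal arm in each task. As $\delta$ has order $n^{-1/2}$, Lemma \ref{conc} gives $\Pr(G^c)=O(1/n)$. On $G$, the index of that optimal arm is at least $\mu_*^j-\delta-\sqrt\delta$ throughout task $j$.

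Fix $j\in S$ and $\zeta\in(0,y_j)$, and put $q_\pm=\mu_j+y_j\pm\zeta$. The expression \eqref{u2} is continuous in $(\hat\mu_k,\hat s,Q_k)$ and nondecreasing in $Q_k$. At $(\mu_j,s_j,q_-)$ it is below $\mu_*^j$, and at $(\mu_j,s_j,q_+)$ it is above $\mu_*^j$. So there is $\zeta'>0$ such that, when $U_{2k}$ is finite and $\hat\mu_k,\hat s$ are within $\zeta'$ of $\mu_j,s_j$,
\begin{equation}\label{imp}
U_{2k}\ge\mu_*^j-\zeta'\ \Rightarrow\ Q_k>q_-,\qquad
U_{2k}\le\mu_*^j+\zeta'\ \Rightarrow\ Q_k<q_+ .
\end{equation}
Let $m_0$ be the last sample size at which one of these estimates is off by more than $\zeta'$, or zero if there is none. It is integrable by Hoeffding's inequality. Let $\Phi_m(q)$ be the sum in \eqref{q} after $m$ pulls of the arm in task $j$.

\emph{Consistency.} Let $n$ be large. On $G$, \eqref{imp} shows that a pull made after $m$ earlier pulls in task $j$ satisfies
\begin{equation}\label{stop}
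m\le\max\{m_0,\ a_j\ell+\sqrt\ell\}\qquad\text{or}\qquad\Phi_m(q_-)<\ell .
\end{equation}
Earlier tasks contribute at least $-J\log2$ to $\Phi_m$. Lemma \ref{lln} with $c=\phi_j(y_j-\zeta)/2>0$ then gives
\begin{equation}\label{crude}
N_j\le c'\ell+Y+n\mathbf 1_{G^c},
\end{equation}
where the constant $c'$ and the integrable variable $Y$ do not depend on $n$. Regularity was not used, so the algorithm is consistent.

\emph{Upper limit.} Let the instance be $\eta$-regular, and take also $\zeta\le\eta$ and $\zeta<1-\mu_*^j$. We prove by induction on $j$ that $N_j/\ell\to x_j$ in probability. For $i<j$ outside $S$, (R2) gives $q_\pm-(j-i)\epsilon\le\mu_i$. By Ville's inequality, the contribution of such a task to $\Phi_m(q_\pm)$ is bounded in probability. Lemma \ref{lln}, \eqref{crude} and the induction hypothesis give, uniformly in $m\le N_j$,
\begin{equation}\label{exp}
\Phi_m(q_\pm)=\ell\sum_{i<j}x_i\,\phi_i(z_j\pm\zeta-v_i)+m\,\phi_j(y_j\pm\zeta)+o_P(\ell).
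\end{equation}
Let $x_j^\pm$ be the right side of \eqref{rec} with $z_j,y_j$ replaced by $z_j\pm\zeta,y_j\pm\zeta$. Then \eqref{stop} and \eqref{exp} give $N_j/\ell\le x_j^-+o_P(1)$.

\emph{Lower limit.} The statements in this paragraph hold with probability tending to one. By \eqref{crude}, the optimal arm is pulled at least $n/2$ times in task $j$. At its last pull, its index is at most $\mu_*^j+\zeta'$ by \eqref{block}. Consider arm $k$ at that step, and let $m\le N_j$ be its number of pulls in the task. It has not been optimal so far in its current block: for $\epsilon>0$ the blocks are single tasks once $n$ is large, and for $\epsilon=0$ this follows from (R2). It therefore has at most $\ell^2$ pulls in the block, so $U_{1k}\ge h(\ell^2)\to\infty$. It follows that $U_{2k}\le\mu_*^j+\zeta'$. Hence $m\ge a_j\ell+\sqrt\ell>m_0$, and \eqref{imp} gives $\Phi_m(q_+)\ge\ell$. By \eqref{exp}, $N_j/\ell\ge x_j^+-o_P(1)$.

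As $\zeta\downarrow0$, both $x_j^\pm$ tend to $x_j$, which completes the induction. By \eqref{crude}, the expectations converge as well.
\end{proof}

\subsection*{E. Proof of Theorem \ref{t3}}

Consider a consistent policy and a subsequence along which $R_J/\log n$ is bounded. Pass to a further subsequence on which $\E[N_k^j]/\log n$ converges for all $k$ and $j\in S_k$. For any $c>0$, Lemma \ref{com} applies with $\bar R=n^c$ once $n$ is large. Let $n\to\infty$, then $c\downarrow0$, and then $\zeta\downarrow0$. This shows that the limits are feasible for \eqref{lp}, which proves the lower bound.

For attainment, use the algorithm of Lemma \ref{limit} with $\theta=1$. Let $(a_k^j)_{j\in S_k}$ solve \eqref{lp}, and let the other $a_k^j$ be zero. Then $y_j=\Delta_j$ and $z_j=u_j$. Since $a$ is feasible, induction in \eqref{rec} gives $x=a$. \qed

\subsection*{F. Proof of Theorem \ref{t4}}

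\emph{Part (i).} Consistency is part of Lemma \ref{limit}. Fix an arm and let $x$ solve \eqref{rec} with $a=0$. Then
\begin{equation}\label{tight}
\sum_{i\le j}x_i\,\phi_i(z_j-v_i)\ge1\quad\text{for }j\in S,\qquad\text{with equality if }x_j>0 .
\end{equation}
If $x_j>0$, then $z_j<z_i$ for all earlier $i\in S$. Indeed, otherwise \eqref{tight} for $i$ would make the numerator in \eqref{rec} nonpositive. Split the tasks with $x_j>0$ into $A$, where $y_j=\Delta_j$, and $B$, where $y_j<\Delta_j$. Put $\psi_i(y)=y^2/(s_i+y)$. Lemma \ref{var} gives $\phi_i(y)\ge\psi_i(y)/4$ for $y>0$.

\emph{Cost of $A$.} Consider the tasks of $A$ whose intervals contain a given interval of length $y$, and let $j$ be the last. For each such task $i$ we have $z_j-v_i=u_j-v_i\ge y$. By \eqref{tight} and $\phi_i(y)\ge2y^2$, their total weight is at most $1/(2y^2)$. Lemma \ref{pack}(a) gives
\begin{equation}\label{cA}
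\sum_{j\in A}\Delta_jx_j\le16\,\Gamma(A).
\end{equation}

\emph{Cost of $B$.} For $i\in B$ we have $\theta^{3/4}y_i/(s_i+y_i)=\Delta_i$. Since $s_i\ge\theta$,
\[
y_i\ge\theta^{1/4}\Delta_i,\qquad\psi_i(y_i)=\theta^{-3/4}\Delta_iy_i\ge\theta^{-1/2}\Delta_i^2 .
\]
Consider the tasks of $B$ with $\Delta_i\in[d,2d)$ whose intervals contain a given point. Their levels $z_i$ lie in an interval of length $4d$. Cut it into at most $9\theta^{-1/4}$ pieces of length at most $\theta^{1/4}d/2$. Among the tasks whose levels lie in one piece, let $j$ be the last. Each such task $i$ has $z_j-v_i\ge y_i/2$, and so
\[
\phi_i(z_j-v_i)\ge\psi_i(y_i/2)/4\ge\psi_i(y_i)/16\ge\theta^{-1/2}d^2/16 .
\]
By \eqref{tight}, one piece carries weight at most $16\theta^{1/2}/d^2$, and all pieces together at most $144\theta^{1/4}/d^2$. Summing over $d=y,2y,4y,\dots$ verifies the hypothesis of Lemma \ref{pack}(a) for $B$ with $H=192\theta^{1/4}$. Therefore
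\begin{equation}\label{cB}
\sum_{j\in B}\Delta_jx_j\le6144\,\theta^{1/4}\,\Gamma .
\end{equation}
Together, \eqref{cA} and \eqref{cB} prove the bound for all regular instances.

\emph{Comparison with $C_k$.} Suppose that $P$ is separated and that $\phi_i(u_j-v_i)\le c\,\Delta_i\Delta_j$ for all $j\in P$ and all $i\le j$ in $S$. For any feasible point $x'$ of \eqref{lp}, constraint $j$ gives
\[
\frac1{\Delta_j}\le c\sum_{i\in S:\ v_i\in[v_j,u_j)}\Delta_ix_i' .
\]
These index sets are disjoint for $j\in P$, so $\sum_{j\in P}1/\Delta_j\le c\,C_k$.

Now let $\nu\in\V$, let $i\le j$ be in $S$, and suppose $y=u_j-v_i>0$. We have $s_i=\sigma_i^2$ and $\mu_i+y\le3/4$, so Lemma \ref{var} gives $\phi_i(y)\le12\psi_i(y)$. We apply the preceding observation twice.
\begin{itemize}
\item If $P$ attains $\Gamma$ and $j\in P$, then Lemma \ref{pack}(b) gives $\psi_i(y)\le\Delta_i\Delta_j/\theta$. Hence $\Gamma\le12\theta^{-1}C_k$.
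\item If $j\in A$, then $u_j=z_j\le z_i$, so $y\le y_i$ and $\theta^{3/4}y/(s_i+y)\le g_{s_i}(y_i)=\Delta_i$. Since also $y\le\Delta_j$, we get $\psi_i(y)\le\theta^{-3/4}\Delta_i\Delta_j$. Hence $\Gamma(A)\le12\theta^{-3/4}C_k$.
\end{itemize}
Substituting in \eqref{cA} and \eqref{cB} gives $\sum_j\Delta_jx_j\le12(16+6144)\theta^{-3/4}C_k\le10^5\theta^{-3/4}C_k$. Summing over the arms proves (i).

\emph{Parts (ii) and (iii).} Let $\epsilon=\epsilon_1=\epsilon_2$, and let $m\ge1$ be an integer with $2m\le J$. We use three kinds of task. Arm 1 is always Bernoulli.
\begin{itemize}
\item In a \emph{quiet} task, arm 2 is uniform on $\{1/2\pm\sqrt\theta\}$ and arm 1 has mean $1/2+(2m+1)\epsilon$.
\item In a \emph{closing} task, arm 2 is Bernoulli. Relative to the preceding task, its mean rises by $\epsilon$ and that of arm 1 falls by $\epsilon$.
\item In a \emph{padding} task, arm 2 is Bernoulli and both means rise by $\epsilon$. This leaves the interval $\I_2^j$ unchanged.
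\end{itemize}
The instance $\nu^{(0)}$ has $m$ quiet tasks followed by padding. For $r\in[m]$, the instance $\nu^{(r)}$ has $r$ quiet tasks, then $m$ closing tasks, and then padding. Arm 1 is always optimal by at least $\epsilon$, and all means lie in $[1/2,1/2+2J\epsilon]\subseteq[1/2,3/4]$. So these instances belong to $\V$. The notation below refers to arm 2.

Let $\phi$ be the function $\phi_i$ of a quiet task. Lemma \ref{var} gives $y^2/(8\theta)\le\phi(y)\le12y^2/\theta$ for $0<y\le\theta$. On $\nu^{(0)}$ we have $u_j-v_1\ge m\epsilon$ for all $j$, so $x_1=1/\phi(m\epsilon)$ alone is feasible for \eqref{lp}. On $\nu^{(r)}$ we have $u_j-v_r\ge\epsilon$ for $j\ge r$, so it suffices to add $1/\phi(\epsilon)$ to $x_r$. The quiet gap is at most $3m\epsilon$, and hence
\begin{equation}\label{opt}
C(\nu^{(0)})\le\frac{24\theta}{m\epsilon},\qquad C(\nu^{(r)})\le\frac{48m\theta}{\epsilon}.
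\end{equation}

Take a consistent policy with $\rho_\theta<\infty$. Pass to a subsequence along which $\E[N_j]/\log n$ converges for all $j$ on all $m+1$ instances. By Appendix E, the limits are feasible for the respective programs. Let $x_1,\dots,x_m$ be the first $m$ limits on $\nu^{(0)}$. The limit for task $r$ on $\nu^{(r)}$ is also $x_r$, because the two instances agree up to that task. We claim that
\begin{equation}\label{attack}
x_r\,\phi(\epsilon)\le\tfrac12\quad\Longrightarrow\quad\rho_\theta\ge\frac1{576\,m\theta}.
\end{equation}
Indeed, on $\nu^{(r)}$ we have $u_{r+m}-v_i\le0$ for $i<r$, and $u_{r+m}-v_i=\epsilon$ for $r\le i\le r+m$. The closing tasks must therefore supply at least $1/2$ in constraint $r+m$. They have $\phi_i(\epsilon)\le6\epsilon^2$ and $\Delta_i\ge\epsilon$, so this costs at least $1/(12\epsilon)$. Comparison with \eqref{opt} proves \eqref{attack}.

For (ii), take $m=\lceil\theta^{-1/4}\rceil\le2\theta^{-1/4}$. The quiet gap is at least $2m\epsilon$, so \eqref{opt} gives $\sum_{i\le m}x_i\le12\rho_\theta\theta/(m\epsilon)^2$. Some $r\in[m]$ thus has $x_r\phi(\epsilon)\le144\rho_\theta/m^3$. By \eqref{attack},
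\[
\rho_\theta\ge\min\Big\{\frac{m^3}{288},\ \frac1{576\,m\theta}\Big\}\ge\frac{\theta^{-3/4}}{1152}.
\]
For (iii), take $m=r=1$. By hypothesis $x_1\le1/\phi(3\epsilon)$, and by convexity $\phi(\epsilon)\le\phi(3\epsilon)/3$. So \eqref{attack} gives $\rho_\theta\ge1/(576\theta)$. \qed

\subsection*{G. Proof of Theorem \ref{t5}}

We always have $w_k\le2\max\{1,\delta/\epsilon_k\}$. Also, either $w_k=J$, or $w_k>\delta/\epsilon_k$. It follows that
\begin{equation}\label{count}
M_k/3\le J/w_k\le\lceil J/w_k\rceil\le M_k .
\end{equation}

\emph{Upper bound.} Fix an optimal arm in each task $j$, and let $Z_*^j$ be the variable $Z$ of its current block. The tasks in which the conclusion of Lemma \ref{conc}(a) fails for this arm contribute at most $\sum_jn_j/T=1$ to the regret. In any other task, suppose that arm $k$ is pulled after $N\ge1$ pulls in its block. Then $U_{1k}\ge\mu_*^j-\delta-Z_*^j$, and \eqref{block} gives
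\[
\Delta_k^j\le4\delta+Z_*^j+(\Sigma_N/N-\delta)_++(h(N)-\delta)_+ .
\]
The first two terms contribute at most $15T\delta$ in expectation. Each value of $N$ occurs at most once per arm and block, and
\[
\sum_{N\ge1}\E(\Sigma_N/N-\delta)_+\le\int_\delta^\infty\sum_{N\ge1}e^{-2Ny^2}dy\le\frac1{2\delta},\qquad
\sum_{N\ge1}(h(N)-\delta)_+\le\int_0^{\delta^{-2}}h(x)\,dx=\frac4\delta .
\]
The first pull in a block costs at most $1\le1/\delta$. By \eqref{count} and \eqref{delta}, there are at most $T\delta^2$ blocks over all arms. Thus $R_J\le1+20.5\,T\delta\le21\,T\delta$, because $T\delta\ge\sqrt{KT}\ge2$.

\emph{Lower bound.} Let $n_j=n$. Relabel the arms so that $\epsilon_1$ is smallest, which gives $\sum_{k\ge2}M_k\ge T\delta^2/2$. Put $\gamma=\delta/4$. We draw a Bernoulli instance at random. Arm 1 always has mean $1/2$.

For $k\ge2$, call the complete blocks numbered $1,4,7,\dots$ of arm $k$ its \emph{cores}. They contain at least $J/6$ tasks. A \emph{cell} is a core together with its adjacent blocks, so the cells of an arm are disjoint. Raise each cell independently with probability
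\[
p_k=\frac1{11\,\delta^2nw_k}=\frac{J/w_k}{11\,T\delta^2}.
\]
By \eqref{count}, $1/66\le\sum_{k\ge2}p_k\le1/11$. The mean of arm $k$ in task $j$ is $1/2-\gamma$, plus $(2\gamma-\epsilon_k\,\mathrm{dist}(j,\text{core}))_+$ for each raised cell. This addition vanishes outside the cell, since either $w_k=J$ or $w_k\epsilon_k>\delta$. So Assumption \ref{a1} holds, and all means lie in $[1/2-\gamma,1/2+\gamma]\subseteq[1/4,3/4]$.

The probability that task $j$ lies in some raised core is at least $10/11$ times the sum of $p_k$ over the cores that contain it. Hence
\begin{equation}\label{oracle}
\E\sum_jn\big(\mu_*^j-\tfrac12\big)\ge\gamma T\cdot\frac{10}{11}\cdot\frac16\cdot\frac1{66}\ge\frac{T\delta}{1800}.
\end{equation}

It remains to show that no policy has expected total reward above $T/2$. Fix a cell of arm $k$ and condition on the states of all other cells. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the history when the cell is raised and when it is not. Let $N\le\bar N=3nw_k$ count the pulls of arm $k$ in the cell. Then $\KL(\mathbb P_0,\mathbb P_1)\le\frac43\delta^2\,\E_0N$. Apply the Donsker--Varadhan inequality with $f=-N/\bar N$, and use $e^{-x}\le1-x/2$ on $[0,1]$. Since $\delta^2nw_k\ge1$, this gives
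\[
\E_1N\le2\,\E_0N+2\bar N\,\KL(\mathbb P_0,\mathbb P_1)\le10\,\delta^2nw_k\,\E_0N .
\]
So $p_k\E_1N\le\frac{10}{11}\E_0N\le(1-p_k)\E_0N$. The expected gain over arm 1 from the pulls in this cell is at most $\gamma\,(p_k\E_1N-(1-p_k)\E_0N)\le0$. Pulls outside the cells have mean at most $1/2$. The average regret is therefore at least the left side of \eqref{oracle}, and some instance has regret at least this average. \qed

\end{document}
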